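\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\I}{\mathrm I}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Optimal Shifted-Solve Quantum Algorithms for\\ Sylvester Equations with a Field-of-Values Gap}
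\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many shifted solves, applied in superposition, are needed to block-encode the solution of $AX+XB=C$. The numerical ranges of $A$ and $-B$ are assumed to lie in known convex sets at distance $2\mu$, separated by a gap of finite aspect ratio $N$. At the optimal normalization $O(1/\mu)$ and fixed small error, the answer is $\Theta(\log N)$, including for non-normal and defective matrices. Given unit block-encodings of ADI factors, the count is independent of the error. Given block-encodings of resolvents, the upper bound acquires a factor $\log(1/\eps)$. The algorithm solves with $A$ at shifts that may lie in the enclosure of $-B$. For half-strip enclosures this is unavoidable: resolvents at shifts outside both sets, which include those of the sign embedding and of every separating contour, give complexity $\Theta(N^{1/3})$ at fixed small error. These bounds count shifted solves, not queries to block-encodings of $A$ and $B$.
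\end{abstract}

\tableofcontents

\section{Introduction}
Many solvers for the Sylvester equation
\begin{equation}\label{eq:syl}
AX+XB=C
\end{equation}
are assembled from shifted inverses of $A$ and $B$. Examples are the alternating direction implicit (ADI) iteration, rational Krylov methods and contour quadrature, whose cost is usually measured by the number of shifted solves \cite{Sim}.

A quantum computer can apply a different shift on each branch of a superposition. Wang and Liu \cite{WL} exploit this by reading $X$ from the sign of $M=\bigl[\begin{smallmatrix}A&C\\0&-B\end{smallmatrix}\bigr]$ and multiplexing the inverses along the imaginary axis. Suppose that $\norm C\le1$ and that the numerical ranges of $A$ and $B$ lie in the half-strip
\[
\Sigma_{\mu,\tau}:=\{z:\re z\ge\mu,\ |\im z|\le\tau\}.
\]
Their circuit then makes $O(1)$ multiplexed solves and has normalization $O(\mu^{-1}+\tau\mu^{-2})$, although $\norm X\le1/(2\mu)$. Removing the excess by amplification takes of order $\tau/\mu$ solves. ADI needs that many without any superposition. We ask how many solves the optimal normalization really requires, and whether the shifts of the sign embedding are the right ones.

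\subsection{Resolvent columns}
The sign embedding leads to the formula
\begin{equation}\label{eq:int}
X=\frac1{2\pi}\int_{\mathbb R}(A-it)^{-1}C(B+it)^{-1}\,dt .
\end{equation}
A quadrature of \eqref{eq:int} is a row of resolvents of $A$, times $C$, times a column of resolvents of $B$. Suitably scaled, the row and the column have bounded norm. Preparing either from a uniform superposition of shifts nevertheless costs a normalization of order $\sqrt{\tau/\mu}$.

On a line at distance $s$ from the half-strip, the loss is only $\sqrt{\tau/s}$. We therefore start far away and move the line inward by the resolvent identity. Halving $s$ takes one solve and loses a constant factor, and these factors would compound to a power of $\tau/\mu$. We prevent this in two ways:
\begin{enumerate}[label=(\roman*)]
\item \emph{dyadic refinement}, in which all products of consecutive steps are bounded and one linear system applies them together; see Proposition~\ref{prop:dyadic};
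\item a \emph{harmonic walk}, in which the next shift is drawn from harmonic measure, so that each step extends to an isometry and can be applied without loss; see Proposition~\ref{prop:walk}.
\end{enumerate}
Neither construction uses eigenvectors.

\subsection{Main results}
Let $\D_A,\D_B$ be known closed convex sets containing the numerical ranges of $A,B$, with $\dist(\D_A,-\D_B)=2\mu>0$. Define
\begin{equation}\label{eq:N}
\ell:=\operatorname{diam}\{a\in\D_A:\dist(a,-\D_B)\le4\mu\},\qquad N:=2+\ell/\mu,
\end{equation}
and assume $\ell<\infty$. Thus $N$ is the aspect ratio of the narrow part of the gap. For real intervals $N\le4$, and for $\D_A=\D_B=\Sigma_{\mu,\tau}$ we have $N=\Theta(1+\tau/\mu)$. The two kinds of shifted solve are specified in Definition~\ref{def:oracles}. All Sylvester algorithms below have normalization $O(1/\mu)$ and error $\eps/\mu$.

\begin{enumerate}[label=(\arabic*)]
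\item \textbf{Arbitrary convex enclosures.} Theorem~\ref{thm:main} uses $O(\log N)$ ADI queries for every $\eps$, or $O(\log N\log(1/\eps))$ resolvent queries, and one query to $C$. Theorem~\ref{thm:lower} shows that $\Omega(\log N)$ queries are necessary for every such pair of enclosures when $\eps\le1/20$.

\item \textbf{Shifts of the sign embedding.} Let both enclosures be $\Sigma_{\mu,\tau}$ with $\tau\ge\mu$. Theorem~\ref{thm:axis} uses $O(N^{1/3}\log(1/\eps))$ resolvent queries on the imaginary axis. Theorem~\ref{thm:exterior} shows that $\Omega(N^{1/3})$ are necessary, for $\eps\le1/20$ and the resolvent normalization of \cite{WL}, whenever the shifts avoid $\D_A\cup(-\D_B)$. These are exactly the shifts $w$ at which the enclosures guarantee that $M-w$ is invertible.

\item \textbf{Semigroups and stiff coefficients.} If the numerical range of $A$ lies in $\Sigma_{0,\tau}$, Corollary~\ref{cor:semi} encodes $e^{-uA}$ at constant normalization with $O(\log(2+u\tau))$ ADI queries. Corollary~\ref{cor:stiff} treats Sylvester equations whose coefficients are bounded perturbations of such matrices with available resolvents. Its cost depends only polylogarithmically on $\tau$.
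\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Shifted solves for half-strip enclosures at normalization $O(1/\mu)$, with $N=\Theta(\tau/\mu)$. Lower bounds are for fixed small error.}
\begin{tabular}{lll}
\toprule
Method or access & Upper bound & Lower bound\\
\midrule
ADI or quadrature, one shift at a time & & $\Omega(N)$\\
Sign embedding \cite{WL}, then amplification & $O(N\log(1/\eps))$ & \\
Resolvents outside both enclosures & $O(N^{1/3}\log(1/\eps))$ & $\Omega(N^{1/3})$\\
Resolvents, all admissible shifts & $O(\log N\log(1/\eps))$ & $\Omega(\log N)$\\
ADI factors, all admissible shifts & $O(\log N)$ & $\Omega(\log N)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to prior work}
The closest work is \cite{WL}, from which we take the multiplexed inverses, the shift-rotation and the banded regime. Linear combinations of resolvents also underlie the algorithms of \cite{TAWL,TOSU}. Tong, An, Wiebe and Lin \cite{TAWL} introduced fast inversion, the setting in which a shifted solve is a cheap primitive.

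Somma, Low, Berry and Babbush \cite{SLBB} obtain nearly optimal normalization for Sylvester operators with positive Hermitian part, using Hamiltonian simulation. Dalzell and Su \cite{DS} obtain nearly optimal normalization for oblique eigenprojections and apply it to Sylvester equations. In both cases the number of matrix queries is nearly linear in the inverse gap. Wang et al.\ \cite{WZ} combine a collective bound on resolvents with one triangular system to encode polynomials of non-normal matrices. Our Lemma~\ref{lem:solve} is a form of the block preconditioning of Low and Su \cite{LS} that is used in \cite{DS}, and the first stage of Theorem~\ref{thm:axis} is in the spirit of \cite{DS,WZ}. These works count matrix queries. Our gain comes from letting each shift depend coherently on the earlier ones.

For Hermitian matrices, bisection of the spectrum is a familiar quantum technique \cite{LT}. It relies on an orthonormal eigenbasis, which is unavailable here. Our replacement is modeled on Muller's walk on spheres \cite{Mul}. The logarithmic lower bound adapts the ordered-search argument of H{\o}yer, Neerbek and Shi \cite{HNS} to unitary oracles \cite{Bel}. The linear bound for ordinary ADI is a rank obstruction of the kind studied through Zolotarev numbers \cite{BT}, and is included for comparison.

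\subsection{Organization}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:dyadic} and~\ref{sec:walk} construct resolvent columns, and Section~\ref{sec:syl} applies them to \eqref{eq:syl}. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ext} treats semigroups and stiff coefficients.

\section{Model and inversion primitive}\label{sec:model}
We use the operator norm, and write $W(A)$ for the numerical range and $H(A)=(A+A^*)/2$. A unitary $U$ block-encodes $Y$ with normalization $\beta$ and error $\delta$ if $\norm{Y-\beta(\bra0\otimes\I)U(\ket0\otimes\I)}\le\delta$. Rectangular matrices are padded with zeros. We use the standard product and linear-combination (LCU) rules \cite{GSLW}. Throughout, $0<\eps\le1/2$.

\subsection{Shifted-solve oracles}
\begin{definition}\label{def:oracles}
Let $\D\supseteq W(A)$ be closed and convex. An algorithm fixes a finite set of labels $u$, independently of $A$. A query applies $\sum_u\ket u\bra u\otimes U_u$ or its inverse, possibly controlled.
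\begin{enumerate}[label=(\alph*)]
\item For the \emph{resolvent oracle with slack $\nu\ge1$}, a label is a point $w\notin\D$. The unitary $U_w$ exactly block-encodes $(A-w)^{-1}$ with normalization $\nu/\dist(w,\D)$.
\item For the \emph{ADI oracle}, a label is a pair $(w,w')$ with $w\notin\D$ and $|z-w'|\le|z-w|$ for all $z\in\D$. The unitary $U_{w,w'}$ exactly block-encodes $(A-w')(A-w)^{-1}$ with normalization $1$.
\end{enumerate}
The algorithm must succeed, with one normalization, for all admissible matrices and all unitaries having these blocks.
\end{definition}

Both oracles exist for every $A$ with $W(A)\subseteq\D$. Indeed, $\norm{(A-w)^{-1}}\le1/\dist(w,\D)$, and for a unit vector $x$ and $z=x^*Ax$,
\[
\norm{(A-w)x}^2-\norm{(A-w')x}^2=|z-w|^2-|z-w'|^2\ge0 .
\]
One ADI query simulates a resolvent query with slack $1$. To see this, reflect $w$ through its nearest point in $\D$ to obtain $w'$, and use $(A-w')(A-w)^{-1}-\I=(w-w')(A-w)^{-1}$. Inverse queries provide the oracles for $A^*$.

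Up to approximation error, the rebalanced inverses of \cite{WL} in the banded regime form a resolvent oracle with slack $2$ on the imaginary axis. We regard $\nu$ as a fixed constant.

\begin{assumption}\label{ass}
The sets $\D_A\supseteq W(A)$ and $\D_B\supseteq W(B)$ are known, closed and convex, $\dist(\D_A,-\D_B)=2\mu>0$, and $N$ in \eqref{eq:N} is finite. The matrix $C$ is given by an exact block-encoding with normalization $1$.
\end{assumption}

Since $\ell<\infty$, the distance is attained. The shift-rotation $(A,B,C)\mapsto\eta(A-\omega,B+\omega,C)$ with $|\eta|=1$ preserves $X$ and only relabels the oracles, up to known phases. Placing a closest pair of points at $\pm\mu$, we may assume
\begin{equation}\label{eq:coords}
\mu\in\D_A\cap\D_B,\qquad \D_A,\D_B\subseteq\{\re z\ge\mu\}.
\end{equation}
The instance $A=B=\mu$, $C=1$ shows that normalization of order $1/\mu$ is necessary.

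\subsection{Inversion at a prescribed scale}
We use the following form of quantum singular value transformation \cite{GSLW}. If $Z$ is block-encoded with normalization $O(1)$ and $\norm{Z^{-1}}\le\kappa$ with $\kappa\ge1$, then $O(\kappa\log(1/\eps))$ queries block-encode $Z^{-1}$ with normalization $2\kappa$ and error $\eps\kappa$.

\begin{lemma}[Block preconditioning]\label{lem:solve}
Let the matrices $Z$ and $b$ be block-encoded with normalization $O(1)$. Suppose that $\norm{Z^{-1}}\le\kappa$ and $\norm{Z^{-1}b}\le\rho$, where $1\le\rho\le\kappa$. Then $O(\kappa\log(1/\eps))$ queries block-encode $Z^{-1}b$ with normalization $6\rho$ and error $\eps\rho$.
\end{lemma}
\begin{proof}
Invert the matrix on the left of
\[
\begin{bmatrix}Z&-b\\0&(\rho/\kappa)\I\end{bmatrix}^{-1}
=\begin{bmatrix}Z^{-1}&(\kappa/\rho)Z^{-1}b\\0&(\kappa/\rho)\I\end{bmatrix}.
\]
The inverse has norm at most $3\kappa$. Extract its upper right block.
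\end{proof}

\section{Dyadic refinement of resolvent columns}\label{sec:dyadic}
In this section and the next, $P$ is a matrix with $H(P)\succeq0$, and $R(\lambda):=(P+\lambda)^{-1}$ for $\re\lambda>0$. A resolvent query encodes $R(\lambda)$ with normalization $\nu/\re\lambda$. An ADI query encodes
\[
T(\lambda):=(P-\bar\lambda)R(\lambda)=\I-2(\re\lambda)R(\lambda)
\]
with normalization $1$. The oracles for any enclosure contained in the right half-plane supply these queries.

Fix $S>0$. For $0<h\le s$ with $S/h$ an integer, define the grid and the \emph{resolvent column}
\[
\Lambda_h:=h\mathbb Z\cap[-S,S),\qquad
\Phi_{s,h}:=\sqrt{sh}\sum_{t\in\Lambda_h}\ket t\otimes R(s+it).
\]

\begin{lemma}[Column bound]\label{lem:col}
$\norm{\Phi_{s,h}}\le2$.
\end{lemma}
\begin{proof}
For a unit vector $v$, put $g(u)=e^{-u(P+s)}v$. Then $\norm{g(u)}\le e^{-su}$ and $R(s+it)v=\int_0^\infty e^{-iut}g(u)\,du$. On $[0,2\pi/h)$, the periodization $\tilde g(u)=\sum_{k\ge0}g(u+2\pi k/h)$ has norm at most $e^{-su}/(1-e^{-2\pi})$, because $h\le s$. Parseval's identity gives
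\[
sh\sum_{t\in h\mathbb Z}\norm{R(s+it)v}^2=2\pi s\int_0^{2\pi/h}\norm{\tilde g(u)}^2du\le\frac{\pi}{(1-e^{-2\pi})^2}<4.\qedhere
\]
\end{proof}

Let $h\le s'\le s$, with $s/h$ and $S/s$ integers. For $t\in\Lambda_h$, let $\hat t=s\lfloor t/s\rfloor$ be its parent in $\Lambda_s$. Define
\[
\mathcal E_{s',h;s}:=\frac{\sqrt{s'h}}s\sum_{t\in\Lambda_h}\ket t\bra{\hat t}\otimes(P+s+i\hat t)\,R(s'+it).
\]

\begin{lemma}[Refinement]\label{lem:refine}
We have $\mathcal E_{s',h;s}\Phi_{s,s}=\Phi_{s',h}$ and $\norm{\mathcal E_{s',h;s}}\le4$. One resolvent query on the line $\re\lambda=s'$ block-encodes $\mathcal E_{s',h;s}$ with normalization $3\nu\sqrt{s/s'}$.
\end{lemma}
\begin{proof}
The identity follows by cancellation. Write
\[
(P+s+i\hat t)R(s'+it)=\I+\delta_tR(s'+it),\qquad|\delta_t|\le\sqrt2\,s .
\]
Different parents have disjoint sets of $s/h$ children. The identity terms therefore contribute $\sqrt{s'/s}\le1$ to the norm, and the resolvent terms contribute at most $2\sqrt2$ by Lemma~\ref{lem:col}.

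For the circuit, map each parent to the uniform superposition of its children and apply $\I+\delta_tR(s'+it)$ by LCU. The normalization is $\sqrt{s'/s}\,(1+\sqrt2\,\nu s/s')\le3\nu\sqrt{s/s'}$.
\end{proof}

\begin{proposition}[Columns from resolvent queries]\label{prop:dyadic}
Let $S=2^L\mu$ and $h=\mu/m$ for integers $L,m\ge1$. Then $O(L\log(1/\eps))$ resolvent queries, all with $\re\lambda\ge\mu$, block-encode $\Phi_{\mu,h}$ with normalization $O(1)$ and error $\eps$.
\end{proposition}
\begin{proof}
Put $s_j=2^{-j}S$ and $\mathcal E_j=\mathcal E_{s_j,s_j;s_{j-1}}$ for $1\le j\le L$, all acting on the grid $\Lambda_\mu$. Then
\[
\Phi_{\mu,h}=\mathcal E_{\mu,h;\mu}\,\mathcal E_L\cdots\mathcal E_1\,\Phi_{S,S}.
\]
The two outer factors cost one query each at normalization $O(1)$, since $\Lambda_S$ has two points. The inner products telescope: $\mathcal E_k\cdots\mathcal E_{j+1}=\mathcal E_{s_k,s_k;s_j}$. Each of them has norm at most $4$ by Lemma~\ref{lem:refine}.

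Use a padded clock, as in \cite{BCOW}. Set $\mathcal E_j=\I$ for $L<j\le2L$, and let
\[
Z=\I-\sum_{j=1}^{2L}\ket j\bra{j-1}\otimes\mathcal E_j,\qquad b=\ket0\otimes\I .
\]
One multiplexed query encodes $Z$ with normalization $O(1)$. The nonzero blocks of $Z^{-1}$ are the products just bounded, so $\norm{Z^{-1}}\le4(2L+1)$ and $\norm{Z^{-1}b}\le4\sqrt{2L+1}$. Apply Lemma~\ref{lem:solve}, and project the clock onto the uniform superposition of $L+1,\dots,2L$. This yields $\sqrt L\,\mathcal E_L\cdots\mathcal E_1$ with normalization $O(\sqrt L)$ and error $O(\eps\sqrt L)$.
\end{proof}

\section{Harmonic walk for resolvent columns}\label{sec:walk}
With ADI queries, the dependence on $\eps$ can be removed from the query count. We replace the two children of a node by a distribution that has the mean-value property.

\subsection{The step distribution}
\begin{lemma}\label{lem:step}
For each integer $m\ge1$ there is a finitely supported random variable $\xi=(\sigma-1)+iy$, with $\sigma\in\{\frac12,2\}$ and $y\in\frac1m\mathbb Z$, such that
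\begin{equation}\label{eq:mom}
\Pr(\sigma=\tfrac12)=\tfrac23,\qquad\E y=0,\qquad\E y^2\le\E(\sigma-1)^2=\tfrac12 .
\end{equation}
Moreover, let $F$ be a matrix function holomorphic near the strip $-\frac12\le\re z\le1$, with $\norm{F'(z)}\le c(1+|z|^2)$ on the strip. Then $\norm{\E F(\xi)-F(0)}=O(c/m)$.
\end{lemma}
\begin{proof}
Let $\xi_\infty$ be the point where planar Brownian motion started at $0$ leaves the strip. The exit time has an exponential tail, so the maximum modulus of the stopped path has all moments. Optional stopping gives $\E F(\xi_\infty)=F(0)$ for holomorphic $F$ of polynomial growth. The choices $F(z)=z$ and $F(z)=z^2$ give \eqref{eq:mom} for $\xi_\infty$, with equality.

Obtain $\xi$ by rounding $y_\infty=\im\xi_\infty$ toward zero into $\frac1m\mathbb Z\cap[-m,m]$. By symmetry this preserves \eqref{eq:mom}. It moves the point by at most $(1+y_\infty^2)/m$, so the last claim follows from $\E y_\infty^4<\infty$.
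\end{proof}

\subsection{A lossless step}
Write $p(\xi)$ for the probabilities in Lemma~\ref{lem:step}. From $\lambda$ with $\re\lambda=s$, we move to $\lambda'=\lambda+s\xi$, whose real part is $\sigma s$. The operator
\begin{equation}\label{eq:G}
G_\xi:=\sqrt\sigma\,(P+\lambda)R(\lambda')
\qquad\text{satisfies}\qquad
G_\xi\sqrt s\,R(\lambda)=\sqrt{\sigma s}\,R(\lambda').
\end{equation}

\begin{lemma}[Three-query step]\label{lem:iso}
Three ADI queries block-encode $\sum_\xi\sqrt{p(\xi)}\,\ket\xi\otimes G_\xi$ with normalization $1$ and error $O(1/m)$, uniformly in $P$ and $\lambda$.
\end{lemma}
\begin{proof}
Substituting $sR(\lambda')=(\I-T(\lambda'))/(2\sigma)$ into $G_\xi=\sqrt\sigma(\I-s\xi R(\lambda'))$ gives
\[
G_\xi=c_0\I+c_1T(\lambda'),\qquad c_0=\frac{2+\bar\xi}{2\sqrt\sigma},\qquad c_1=\frac{\xi}{2\sqrt\sigma}.
\]
Here $c_0+c_1=\sqrt\sigma$ and $|c_0|^2-|c_1|^2=1$. Let $U_{\lambda'}$ be the oracle unitary for $T(\lambda')$. Keep its ancilla as part of the output, and set
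\[
\tilde G_\xi:=(c_0\I+c_1U_{\lambda'})(\ket0\otimes\I),\qquad
\tilde W:=\sum_\xi\sqrt{p(\xi)}\,\ket\xi\otimes\tilde G_\xi .
\]

\smallskip\noindent\emph{Isometry.}
Whatever the other blocks of $U_{\lambda'}$ may be,
\[
\tilde G_\xi^*\tilde G_\xi=(|c_0|^2+|c_1|^2)\I+2H\bigl(\bar c_0c_1T(\lambda')\bigr)
=\sigma\I-H\bigl(\xi(2+\xi)sR(\lambda')\bigr)=H(F(\xi)),
\]
where
\[
F(z):=(1+z)\I-z(2+z)\,sR(\lambda+sz).
\]
This function is holomorphic near the strip, and $F(0)=\I$. On the strip, $\norm{sR(\lambda+sz)}\le2$ and $\frac d{dz}sR(\lambda+sz)=-(sR(\lambda+sz))^2$. Lemma~\ref{lem:step} therefore applies with an absolute constant $c$, and
\begin{equation}\label{eq:isometry}
\norm{\tilde W^*\tilde W-\I}=O(1/m).
\end{equation}

\smallskip\noindent\emph{One query at normalization two.}
By \eqref{eq:mom}, $\E|\xi|^2\le1$. Hence
\[
\E(|c_0|+|c_1|)^2\le2+4\E|c_1|^2=2+\E(|\xi|^2/\sigma)\le4 .
\]
We can thus prepare a state whose component with a flag qubit equal to $0$ is $\frac12\sum_\xi\sqrt{p(\xi)}(|c_0|+|c_1|)\ket\xi$. Controlled on $\xi$, apply the two-term LCU for $(c_0\I+c_1U_{\lambda'})/(|c_0|+|c_1|)$. Call this one-query circuit $V$. Let $\Pi$ require all its ancillas to be zero, and let $\Pi'$ require only the flag and the LCU qubit to be zero. Then $\Pi'V\Pi=\tilde W/2$.

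\smallskip\noindent\emph{Amplification.}
One round of oblivious amplitude amplification \cite{BCCKS} gives, by direct expansion and \eqref{eq:isometry},
\[
-\Pi'V(2\Pi-\I)V^*(2\Pi'-\I)V\Pi=\tfrac32\tilde W-\tfrac12\tilde W\tilde W^*\tilde W=\tilde W+O(1/m).
\]
Finally, projecting the oracle ancilla onto $\ket0$ turns $\tilde G_\xi$ into $G_\xi$.
\end{proof}

\subsection{Running the walk}
The walk need not reach the target line on every branch. By translation invariance, discarding the other branches changes the output only by a scalar.

\begin{proposition}[Columns from ADI queries]\label{prop:walk}
Let $S=2^L\mu$ and $h=\mu/m$ for integers $m\ge L\ge1$. Then $36L+1$ ADI queries block-encode $\Phi_{\mu,h}$ with normalization at most $11$ and error $O(L/m)$.
\end{proposition}
\begin{proof}
Prepare the uniform superposition of $t_0\in h\mathbb Z\cap[-5S,5S)$. With one query, apply $SR(\lambda_0)=(\I-T(\lambda_0))/2$ at $\lambda_0=S+it_0$.

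Now take $n=12L$ steps, each with fresh ancillas. If $s_k:=\re\lambda_k>\mu$, apply Lemma~\ref{lem:iso} and set $\lambda_{k+1}=\lambda_k+s_k\xi_{k+1}$. If $s_k=\mu$, only prepare $\sum_\xi\sqrt{p(\xi)}\ket\xi$, and set $\lambda_{k+1}=\lambda_k$. The current shift is computed reversibly from $t_0$ and the earlier increments.

The heights $s_k\in\{\mu,2\mu,4\mu,\dots\}$ and the displacements $\Delta_k:=\im(\lambda_k-\lambda_0)\in h\mathbb Z$ depend only on $\omega=(\xi_1,\dots,\xi_n)$. Write $p(\omega)=\prod_kp(\xi_k)$. By \eqref{eq:G}, the encoded block is, up to error $O(L/m)$,
\begin{equation}\label{eq:paths}
\sqrt{h/10}\sum_{t_0,\omega}\sqrt{p(\omega)}\,\ket{t_0,\omega}\otimes\sqrt{s_n}\,R\bigl(s_n+i(t_0+\Delta_n)\bigr).
\end{equation}

Call $\omega$ \emph{good} if $s_n=\mu$ and $|\Delta_n|\le4S$. We show that the probability $p_*$ of this event, under $p(\omega)$, is at least $5/16$ by excluding three events.
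\begin{itemize}
\item Until it stops, $\log_2(s_k/\mu)$ is a random walk started at $L$ with drift $-1/3$. Its mean time to reach $0$ is at most $3L$, so $\Pr(s_n\ne\mu)\le1/4$.
\item The sequence $s_k$ is a positive martingale, so it reaches $4S$ with probability at most $1/4$.
\item Let $\theta$ be the first time that $s_k\in\{\mu,4S\}$, or $n$ if there is no such time. Both $s_k$ and $\Delta_k$ are martingales, and \eqref{eq:mom} compares the variances of their increments. Hence
\[
\E\Delta_\theta^2\le\E(s_\theta-S)^2\le4S\,\E s_\theta-S^2=3S^2,
\]
and $\Pr(|\Delta_\theta|>4S)\le3/16$.
\end{itemize}
Outside these three events $\omega$ is good, so $p_*\ge5/16$.

In \eqref{eq:paths}, replace $t_0$ by $t=t_0+\Delta_n$, and keep only the terms with $\omega$ good and $t\in\Lambda_h$. For each good $\omega$, every $t\in\Lambda_h$ occurs exactly once. Projecting the increments onto the product state $\sum_\omega\sqrt{p(\omega)}\ket\omega$ therefore leaves $(p_*/\sqrt{10})\,\Phi_{\mu,h}$. The number $p_*$ depends only on $L$ and $m$, and $\sqrt{10}/p_*<11$.
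\end{proof}

\section{Ordinary Sylvester equation}\label{sec:syl}
We work in the coordinates \eqref{eq:coords}. Both $A^*-\mu$ and $B-\mu$ have positive semidefinite Hermitian part, and \eqref{eq:int} holds.

\subsection{Reduction to two columns}
\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{ass}, let $S\ge N^2\mu$ be an integer multiple of $\mu$, and let $h=\mu/m$ for an integer $m\ge S/(\eps\mu)$. Suppose that the columns $\Phi_{\mu,h}$ for $P=A^*-\mu$ and $P=B-\mu$ are block-encoded with normalization $O(1)$ and error $O(\eps)$. Then $X$ can be block-encoded with normalization $O(1/\mu)$ and error $O(\eps/\mu)$. The circuit uses each column once, one query to $C$, and one further resolvent query to each of $A$ and $B$, at distance at least $\mu/2$ from the respective enclosure.

If $\D_A=\D_B=\Sigma_{\mu,\tau}$ with $\tau\ge\mu$, then $S\ge2\tau$ suffices, and the further shifts are imaginary.
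\end{lemma}
\begin{proof}
\emph{Central part.} Denote the columns by $\Phi^A$ and $\Phi^B$. Then
\[
\frac1{2\pi\mu}(\Phi^A)^*(\I\otimes C)\Phi^B=\frac h{2\pi}\sum_{t\in\Lambda_h}(A-it)^{-1}C(B+it)^{-1}.
\]
The integrand of \eqref{eq:int} has derivative of norm at most $2\mu^{-3}$. This sum therefore differs from the part $|t|\le S$ of \eqref{eq:int} by at most $Sh/\mu^3\le\eps/\mu$.

\smallskip\noindent\emph{Bending the tails.} Define the convex functions
\[
f(y)=\inf\{x:x+iy\in\D_A\},\qquad g(y)=\inf\{x:-x+iy\in-\D_B\},
\]
with $\inf\emptyset=\infty$. Both are at least $\mu$ and equal $\mu$ at $0$. Put $y_0=N\mu>\ell$. If $f(y_0)$ and $g(y_0)$ were both at most $2\mu$, the set in \eqref{eq:N} would contain $\mu$ and $f(y_0)+iy_0$, contradicting the definition of $\ell$.

Suppose that $f(y_0)>2\mu$; the other case is its mirror image. Convexity gives $f(y)\ge y/N$ for $y\ge y_0$, and the same bound follows from $f\ge\mu$ for $y\le y_0$. Thus $\D_A\subseteq\{N\re z\ge\im z\}$.

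Replace the ray $i[S,\infty)$ by the horizontal segment from $iS$ to $S/(2N)+iS$, followed by the ray $\{y/(2N)+iy:y\ge S\}$. The region swept out misses $\D_A$ and $-\D_B$, and $(A-z)^{-1}C(B+z)^{-1}$ decays like $|z|^{-2}$. The integral is therefore unchanged. On the new path $\Gamma$,
\[
d_A(z):=\dist(z,\D_A)\ge\frac{\im z}{3N}\ge\frac\mu2,\qquad d_B(z):=\dist(z,-\D_B)\ge\mu+\re z .
\]
Integrating over the segment and the ray gives
\[
\int_\Gamma\frac{|dz|}{d_A(z)d_B(z)}\le\frac3{2\mu}+\frac{7N^2}S\le\frac9\mu .
\]
The lower tail is treated in the same way. For half-strips, keep the imaginary axis, on which each tail has weight at most $\int_{2\tau}^\infty(t-\tau)^{-2}dt\le1/\mu$.

\smallskip\noindent\emph{Implementation.} On the tails, the integrand has norm at most $1/(d_Ad_B)$, and its derivative has norm at most $4/(\mu d_Ad_B)$. Truncate at height $S/\eps$ and take a Riemann sum with mesh at most $\eps\mu/10$. The error is $O(\eps/\mu)$, uniformly in the input. By LCU, one resolvent query on each side of $C$ encodes this sum with normalization $O(1/\mu)$.

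The central part and the tails each consist of a circuit, one use of $C$, and another circuit. Their linear combination can share that use.
\end{proof}

\subsection{Quantum algorithms}
\begin{theorem}[Arbitrary convex enclosures]\label{thm:main}
Under Assumption~\ref{ass}, the solution $X$ has a block-encoding with normalization $O(1/\mu)$ and error $\eps/\mu$ that uses one query to $C$ and either
\begin{enumerate}[label=(\alph*)]
\item $O(\log N)$ ADI queries to $A$ and $B$, or
\item $O(\log N\log(1/\eps))$ resolvent queries to $A$ and $B$, for any fixed slack.
\end{enumerate}
The constants are independent of the dimensions, the enclosures and $\eps$.
\end{theorem}
\begin{proof}
Take $L=\lceil2\log_2N\rceil$, $S=2^L\mu$ and $m=\lceil2^L/\eps\rceil$. Obtain the two columns from Proposition~\ref{prop:walk} for (a), and from Proposition~\ref{prop:dyadic} for (b). Apply Lemma~\ref{lem:reduce}, and rescale $\eps$ by a constant.
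\end{proof}

In (a), the accuracy affects the sizes of the shift registers but not the number of queries. The next theorem uses only the shifted inverses of \cite{WL}.

\begin{theorem}[Imaginary shifts]\label{thm:axis}
Under Assumption~\ref{ass}, let $\D_A=\D_B=\Sigma_{\mu,\tau}$ with $\tau\ge\mu$. Then $X$ has a block-encoding with normalization $O(1/\mu)$ and error $\eps/\mu$ that uses one query to $C$ and
\[
O\bigl((\tau/\mu)^{1/3}\log(1/\eps)\bigr)
\]
resolvent queries of fixed slack, all at imaginary shifts.
\end{theorem}
\begin{proof}
Put $s=\mu\lceil(\tau/\mu)^{2/3}\rceil\le2\tau$ and $S=s\lceil2\tau/s\rceil\in[2\tau,4\tau]$. The grid $\Lambda_s$ has $n=2S/s$ points, where $n\ge4\tau/s$ and $n=O((\tau/\mu)^{1/3})$. Let $P$ be $A^*-\mu$ or $B-\mu$. Imaginary shifts correspond to $\re\lambda=\mu$.

\smallskip\noindent\emph{The coarse column.} At $\lambda_0=\mu+2i\tau$, the oracle encodes $\tau R(\lambda_0)$ with normalization $O(1)$. Since $|s+it-\lambda_0|\le8\tau$ for $t\in\Lambda_s$, one query also encodes each of
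\[
Z=\sum_{t\in\Lambda_s}\ket t\bra t\otimes\bigl(\I+(s+it-\lambda_0)R(\lambda_0)\bigr),\qquad
b=\frac1{\sqrt n}\sum_{t\in\Lambda_s}\ket t\otimes\tau R(\lambda_0)
\]
with normalization $O(1)$. The blocks of $Z^{-1}$ are $\I+(\lambda_0-s-it)R(s+it)$, so $\norm{Z^{-1}}\le1+8\tau/s\le3n$. Moreover,
\[
Z^{-1}b=\frac\tau{s\sqrt n}\,\Phi_{s,s},
\]
which has norm at most $\sqrt n$ by Lemma~\ref{lem:col}. Lemma~\ref{lem:solve} therefore encodes $\Phi_{s,s}$ with normalization $6ns/\tau\le48$ and error $O(\eps)$, using $O(n\log(1/\eps))$ queries.

\smallskip\noindent\emph{One long refinement.} Choose $h$ as in Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:refine}, $\mathcal E=\mathcal E_{\mu,h;s}$ has norm at most $4$. One query on $\re\lambda=\mu$ encodes it with normalization $\kappa=4\nu\sqrt{s/\mu}$. Apply Lemma~\ref{lem:solve} with $Z=\I/\kappa$, $b=\mathcal E/\kappa$ and $\rho=4$. This encodes $\mathcal E$ with normalization $24$, using $O(\sqrt{s/\mu}\log(1/\eps))$ queries.

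The product of the two stages is $\Phi_{\mu,h}$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In the two quantum bounds, an algorithm is called \emph{$K$-normalized} if it block-encodes $X$ with normalization at most $K/\mu$ and error at most $1/(20\mu)$. The hard instances are scalars, and $C=1$ is known.

\subsection{Alternating chains}
Suppose that $a_0,\dots,a_n\in\D_A$ and $b_0,\dots,b_n\in\D_B$ satisfy
\begin{equation}\label{eq:chain}
|a_r+b_r|\le4\mu,\qquad|a_{r+1}+b_r|\ge10\mu\qquad(0\le r<n).
\end{equation}
Let instance $2r$ be $(a_r,b_r)$ and instance $2r+1$ be $(a_{r+1},b_r)$, for $0\le r<n$. When an oracle must encode the scalar $T$, we supply
\[
U(T)=\begin{bmatrix}T&\sqrt{1-|T|^2}\\\sqrt{1-|T|^2}&-\bar T\end{bmatrix}.
\]
Write $U_{u,j}$ for the unitary with label $u$ on instance $j$. The label also records whether $A$ or $B$ is queried.

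\begin{lemma}[Adversary bound]\label{lem:adv}
Let $\Gamma_{jk}\ge0$, for $0\le j<k<2n$, vanish when $k-j$ is even. Suppose that for every label $u$ and every nonnegative vector $x$,
\[
\sum_{j<k}\Gamma_{jk}\norm{U_{u,j}-U_{u,k}}\,x_jx_k\le D\norm x^2 .
\]
Then every $K$-normalized algorithm makes at least $\sum_{j<k}\Gamma_{jk}/(1600K^2Dn)$ queries.
\end{lemma}
\begin{proof}
Run the circuit on the all-zero state. Let $\psi_j$ be its current state on instance $j$, and track $\sum_{j<k}\Gamma_{jk}\re\langle\psi_j,\psi_k\rangle$. Initially this equals $\sum\Gamma_{jk}$.

By \eqref{eq:chain}, $|X|\ge1/(4\mu)$ on even instances and $|X|\le1/(10\mu)$ on odd ones. For $k-j$ odd, the final all-zero amplitudes therefore differ by at least $1/(20K)$. Hence $\re\langle\psi_j,\psi_k\rangle\le1-1/(800K^2)$ at the end.

Only queries change the sum. Let $x_{u,j}$ be the norm of the component of $\psi_j$ that is queried with label $u$. One query, or inverse query, changes the sum by at most
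\[
\sum_u\sum_{j<k}\Gamma_{jk}\norm{U_{u,j}-U_{u,k}}\,x_{u,j}x_{u,k}\le D\sum_{u,j}x_{u,j}^2\le2nD.\qedhere
\]
\end{proof}

\subsection{Arbitrary shifts}
\begin{theorem}\label{thm:lower}
For any enclosures satisfying Assumption~\ref{ass} with $N\ge16$, a $K$-normalized algorithm makes $\Omega(K^{-2}\log N)$ queries. This holds even if it may use both oracles of Definition~\ref{def:oracles}.
\end{theorem}
\begin{proof}
Choose $a,a'$ at distance $\ell$ in the set of \eqref{eq:N}, and $b,b'\in\D_B$ with $|a+b|,|a'+b'|\le4\mu$. Put $n=\lfloor\ell/(14\mu)\rfloor\ge1$ and
\[
a_r=a+\tfrac rn(a'-a),\qquad b_r=b+\tfrac rn(b'-b).
\]
These points lie in the enclosures and satisfy \eqref{eq:chain}, by convexity and $|a_{r+1}-a_r|\ge14\mu$.

Fix a label. The encoded scalar $T$ is a fractional linear function of the real parameter along one of the two segments, and $|T|\le1$. Each of $\re T$, $\im T$ and $|T|^2$ is a ratio of real polynomials of degree at most two. Each is therefore constant or takes every value at most twice. It follows that $\re T$, $\im T$ and $\sqrt{1-|T|^2}$ have total variations at most $4$, $4$ and $2$. The instances traverse both segments monotonically, so
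\[
\sum_r\norm{U_{u,r+1}-U_{u,r}}\le10 .
\]

Take $\Gamma_{jk}=1/(k-j)$ for odd $k-j$. Hilbert's inequality gives $\sum_{j\le r<k}x_jx_k/(k-j)\le\frac\pi2\norm x^2$ for every $r$. Telescoping $U_{u,j}-U_{u,k}$ then shows that Lemma~\ref{lem:adv} applies with $D=5\pi$. Finally, $\sum\Gamma_{jk}=\Omega(n\log(2n))$.
\end{proof}

\subsection{Shifts outside both enclosures}
\begin{theorem}\label{thm:exterior}
Let $\D_A=\D_B=\Sigma_{\mu,\tau}$ with $\tau\ge90\mu$. Suppose that a $K$-normalized algorithm accesses $A$ and $B$ only through resolvent queries with slack $2$, at shifts $w\notin\Sigma_{\mu,\tau}\cup(-\Sigma_{\mu,\tau})$. Then it makes $\Omega(K^{-2}(\tau/\mu)^{1/3})$ queries.
\end{theorem}
\begin{proof}
Take $n=\lfloor(\tau/\mu)^{2/3}/20\rfloor\ge1$, $a_r=\mu+10i\mu r$ and $b_r=\bar a_r$. Then \eqref{eq:chain} holds and $|\im a_r|\le\tau/2$. Set $\Gamma_{jk}=1$ for odd $k-j$, so that $\sum\Gamma_{jk}=n^2$.

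Consider a query to $A$ at $w$; the case of $B$ is symmetric. Put $d=\dist(w,\Sigma_{\mu,\tau})$, and let $A_j$ be the value of $A$ on instance $j$. The encoded scalar $T_j=d/(2(A_j-w))$ has modulus at most $1/2$. Hence $\norm{U(T_j)-U(T_k)}\le2|T_j-T_k|$.

If $|\im w|\le\tau$, then $|\re w|<\mu$ and $d<2\mu$. Thus $|T_j|\le\min\{1/2,\ \mu/|\im(A_j-w)|\}$. Each $a_r$ occurs at most twice, so $\sum_j|T_j|^2=O(1)$. The sum in Lemma~\ref{lem:adv} is then at most
\[
2\Bigl(\sum_j|T_j|x_j\Bigr)\Bigl(\sum_kx_k\Bigr)=O(\sqrt n)\,\norm x^2 .
\]

If $|\im w|>\tau$, then $|A_j-w|\ge\max\{d,\tau/2\}$. Thus $|T_j-T_k|\le|A_j-A_k|/\tau\le10\mu n/\tau$, and the sum is $O(n^2\mu/\tau)\norm x^2$.

In both cases $D=O((\tau/\mu)^{1/3})$. Lemma~\ref{lem:adv} gives $\Omega(n/(K^2D))$ queries, as claimed.
\end{proof}

\subsection{Shifts applied one at a time}
Both $r$ steps of ADI from a zero initial guess and an $r$-node quadrature produce an approximation of the following form.

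\begin{proposition}\label{prop:rank}
Suppose that $\sum_{j=1}^rf_j(A)Cg_j(B)$, for fixed rational functions $f_j,g_j$, is within $1/(4\mu)$ of $X$ whenever $W(A),W(B)\subseteq\Sigma_{\mu,\tau}$ and $\norm C\le1$. Then $r\ge\tau/(28\mu)$.
\end{proposition}
\begin{proof}
Let $A=B^*$ be diagonal with entries $\mu+2i\mu k$, for integers $|k|\le\tau/(2\mu)$. Its size is $n\ge\tau/(2\mu)$. Then $2\mu X$ is the entrywise product $Q\circ C$, where
\[
Q_{kl}=\frac1{1+i(k-l)}=\int_0^\infty e^{-u}e^{-iu(k-l)}\,du .
\]
Thus $Q\succeq0$, $\operatorname{tr}Q=n$, and $\norm Q\le2\pi/(1-e^{-2\pi})<7$. The approximation replaces $Q$ by a matrix $Y$ of rank at most $r$, so the trace norm of $Q-Y$ is at least $n-7r$. For a suitable unitary $C$, the entries of $(Q-Y)\circ C$ sum to this trace norm. That sum is at most $n\norm{(Q-Y)\circ C}\le n/2$. Hence $r\ge n/14$.
\end{proof}

\section{Semigroups and stiff coefficients}\label{sec:ext}
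The same columns turn fast inversion into fast-forwarding for non-normal dissipative dynamics.

\begin{corollary}[Semigroups]\label{cor:semi}
Let $W(A)\subseteq\Sigma_{0,\tau}$, with oracles relative to this enclosure, and let $u>0$. Then $e^{-uA}$ has a block-encoding with normalization $O(1)$ and error $\eps$. It uses $O(\log(2+u\tau))$ ADI queries, or $O(\log(2+u\tau)\log(1/\eps))$ resolvent queries of fixed slack.
\end{corollary}
\begin{proof}
Take $P=A$, $\mu=1/u$, and the least $L\ge1$ with $S=2^L\mu\ge2\tau$. Fourier inversion of $R(\mu+it)^2=\int_0^\infty ve^{-v(A+\mu)}e^{-ivt}\,dv$ gives the classical formula (see \cite{Gom})
\[
e^{-uA}=\frac{e\mu}{2\pi}\int_{\mathbb R}e^{iut}R(\mu+it)^2\,dt .
\]
A Riemann sum for the part $|t|\le S$ is $(e/2\pi)\Psi^*\Theta\,\Phi_{\mu,h}$. Here $\Theta=\sum_te^{iut}\ket t\bra t\otimes\I$, and $\Psi$ is the column for $A^*$ on the reflected grid. Its error is $O(Sh/\mu^2)$. The tails have LCU weight $O(\mu\int_S^\infty t^{-2}dt)=O(1)$, and are discretized as in Lemma~\ref{lem:reduce}. Apply Proposition~\ref{prop:walk} or Proposition~\ref{prop:dyadic} with $m$ sufficiently large.
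\end{proof}

The next result uses the splitting of \cite{TAWL} into a large fast-invertible part and a bounded perturbation. The large part need not be Hermitian or normal.

\begin{corollary}[Stiff coefficients]\label{cor:stiff}
Let $A=A_0+V_A$ and $B=B_0+V_B$ satisfy $H(A),H(B)\succeq\mu\I$. Suppose that $A_0,B_0$ have resolvent oracles of fixed slack for the enclosure $\Sigma_{0,\tau}$. Suppose also that $V_A,V_B$ are exactly block-encoded with normalization $v\ge\mu$, and $C$ with normalization $1$. Put $L=\log_2(2+(\tau+v)/\mu)$. Then $X$ has a block-encoding with normalization $O(1/\mu)$ and error $\eps/\mu$ that uses one query to $C$ and
\[
O\Bigl(\frac v\mu\,L\log\frac1\eps\log\frac L\eps\Bigr)
\]
queries to the other oracles.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(b) with both enclosures equal to $\D=\Sigma_{\mu,\tau+v}$. Every shift $w$ that it uses has $d=\dist(w,\D)\ge\mu/2$. We simulate the oracle for $A$; that for $B$ is the same.

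Move $w$ a distance $2v$ directly away from its nearest point in $\D$, to a point $w_0$. Then $\dist(w_0,\Sigma_{0,\tau})\ge d+v$. Put $R_0=(A_0-w_0)^{-1}$ and $E=V_A+(w_0-w)\I$, and set
\[
Z_w=\frac{\mu(d+v)}{vd}(\I+R_0E),\qquad b_w=\frac{\mu(d+v)}vR_0 .
\]
Both are encoded with normalization $O(1)$. Since $(\I+R_0E)^{-1}=\I-(A-w)^{-1}E$, we have $\norm{Z_w^{-1}}\le3v/\mu$. Also $Z_w^{-1}b_w=d(A-w)^{-1}$. Lemma~\ref{lem:solve}, multiplexed over $w$, gives a resolvent oracle with slack $6$ and error $\delta$ at cost $O((v/\mu)\log(1/\delta))$.

The encoded blocks have norm at most $1/3$, so by the cosine--sine decomposition this oracle is within $O(\delta)$ of an exact one. It suffices to take $\delta$ to be a small multiple of $\eps/(L\log(1/\eps))$.
\end{proof}

\section{Discussion}
Under a field-of-values gap, and at fixed small error, the shifted-solve complexity of the Sylvester equation depends only on the aspect ratio of the gap, and only logarithmically. For half-strips, no choice of separating contour attains this complexity. The logarithmic algorithms use the fact that $A-w$ remains invertible where $B+w$ may not be. Joining the two coefficients in one augmented matrix gives up those shifts.

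The bounds concern oracle calls, and we have not counted other gates. If each solve must be synthesized from a plain block-encoding of $A$, a solve near the gap costs of order $\norm A/\mu$ matrix queries, and we claim no improvement in that model. The gain arises when shifted solves are cheaper than generic inversion, as in Corollary~\ref{cor:stiff}.

We do not know whether the factor $\log(1/\eps)$ is necessary for resolvent queries, or what the best tradeoff is when the normalization constant $K$ grows with $N$. The strip-resolvent regime and the Riccati equation of \cite{WL} are not covered. For the latter, the Hamiltonian has spectrum on both sides of the axis, so neither half-plane is available for the walk.

\end{document}
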